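\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newcommand{\ceiling}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\title{One-Ported, Commutative Allreduce of Indivisible Blocks:\\
Optimal Schedules for Many Blocks and a Cube-Root Law for Few}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We determine the number of communication rounds needed for allreduce
  of $n$ indivisible blocks on $p$ processors: exactly when $n$ exceeds
  about $2\log_2 p$, to within one round when $n$ exceeds about
  $\log_2 p$, and to within $O(n^{1/3})$ rounds otherwise. The
  processors are fully connected and can send one message and receive
  one message per round. A message carries a partial result for a single
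  block, and the operator is associative and commutative. In this model,
  broadcast and reduction to a root are known to take $n-1+q$ rounds,
  where $q=\ceiling{\log_2 p}$.

  Allreduce behaves differently in two ways. With many blocks, its
  latency can be hidden completely. For every $p$, the volume bound of
  $\ceiling{2n(p-1)/p}$ rounds is attained once $n\geq 2q+O(\log 2q)$,
  and this threshold is tight up to the $O(\log 2q)$ term. One extra
  round lowers the threshold to $q+O(q^{1/3})$. With few blocks,
  pipelining has an unavoidable cost. For $n\leq q$ and $n$ above a
  constant, the optimal number of rounds is $n+q+\Theta(n^{1/3})$. The
  lower bound comes from an energy estimate for products of averaging
  matrices. The matching schedules use circulant graphs whose skips
  count walks on a path.
\end{abstract}

\section{Introduction}

In an allreduce operation, every processor contributes a vector and
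every processor obtains the element-wise reduction of all the vectors.
As \textsf{MPI\_Allreduce}~\cite{MPI}, it is among the most heavily used
collective operations. In this paper, we determine its round complexity,
exactly or up to a lower-order term, in the model in which round-optimal
pipelined broadcast is well understood.

The problem is as follows. Each of $p\geq 2$ fully connected processors
has $n$ indivisible input blocks. For each $j$, all processors need the
reduction of the $p$ blocks with index $j$ under an associative and
commutative operator $\oplus$. In one round, a processor can send one
message and receive one message, not necessarily with the same partner.
A message carries one partial result for one block index, so different
blocks are neither concatenated nor coded together. Local computation is
free. Let $A(n,p)$ be the smallest possible number of rounds. Logarithms
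are to base $2$, and throughout
\[
  q=\ceiling{\log p},\qquad V=\ceiling{2n(p-1)/p}.
\]
Note that $V=2n$ when $n<p/2$.

Broadcasting $n$ blocks takes exactly $n-1+q$
rounds~\cite{BKS00,TraffRipke}. Tr\"aff~\cite{Traff24} computes such
schedules on circulant graphs in $O(\log p)$ time per processor, and
applies them to reduction, all-broadcast and reduce-scatter (there called
all-reduction). For allreduce they give $2(n-1+q)$ rounds, by a reduction
followed by a broadcast.

The standard lower bounds on $A(n,p)$ are $n-1+q$ and the volume bound
$V$~\cite{HararySchwenk,PatarasukYuan}. The first is attained for
$n=1$~\cite{BKS93,BruckHo}, and the second by a ring when $p$ divides
$n$~\cite{PatarasukYuan}. Between these extremes, Bruck and
Ho~\cite{BruckHo} give algorithms for vectors, and two pipelined trees
take $2n+O(\log p)$ rounds~\cite{SST}. When $n\leq p$ are powers of two,
the hybrid of recursive halving and doubling~\cite{Geijn} takes
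$2(n-1)+\log(p/n)$ rounds in our model. For $n=q$, these bounds are about
$3q$ or more, against a lower bound of $2q$. We know of no better bounds
in the literature. Recent work treats bandwidth on general
networks~\cite{Yang,ZhouSun} and the number of chunks needed on
multi-ported tori~\cite{Lu}.

We prove that, for an absolute constant $C$ and with $\nu=\min\{n,q\}$,
\[
  \max\{V,\ n+q+\tfrac23\nu^{1/3}-C\}\ \leq\ A(n,p)\ \leq\
  \max\{V+1,\ n+q+C\nu^{1/3}\}
\]
for all $n$ and $p$ (Theorem~\ref{thm:main}). To leading order, the two
standard lower bounds can therefore be met simultaneously, and allreduce
of up to $q$ blocks is as fast as broadcast. The bound $n-1+q$ itself is
missed by $\Theta(n^{1/3})$ rounds when $n\leq q$ is large. We also prove
that $A(n,p)=V$ for $n\geq 2q+C\log 2q$, while $A(n,p)>V$ for
$n\leq 2q-C\log 2q$ (Theorem~\ref{thm:exact}).

The results concern messages of fixed size. If messages can be
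arbitrarily long and the vectors are cut into $p$ pieces, $2q$ rounds
suffice with optimal volume~\cite{TraffRS}, and we claim no improvement
in that setting. The constants in our general construction are large. For
even $p$ and suitable $n\geq 8(q-1)$, however, a simple schedule with
$2n$ rounds can be built directly from the broadcast schedules
of~\cite{Traff24} (Theorem~\ref{thm:simple}).

\section{Allreduce Schedules and Lower Bounds}
\label{sec:lower}

A schedule fixes, independently of the data, the round, sender, receiver
and block of every message. A \emph{path} for a block is a chain of
messages of this block in strictly increasing rounds, each sent by the
receiver of the one before. A processor \emph{knows} its own input and
the inputs of all processors from which a path has reached it. It is
\emph{complete} when it knows all $p$ inputs. The lower bounds use only
that every processor must become complete for every block.

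Fix a schedule with $T$ rounds. For a given block, let $a_u$ be the first
round in which processor $u$ sends a message of the block, and $c_u$ the
last round in which it receives one. Let $\bar a$ and $\bar c$ be the
means over all processors. We write $\operatorname{avg}$ for the mean
over the $n$ blocks.

\begin{observation}
  \label{obs:times}
  Let $w=T-q+1$ and $s=w-n+1$. Then $1\leq a_u\leq w$ and
  $q\leq c_u\leq T$. It holds that $s\geq 1$, and in rounds $1,\ldots,w$
  no processor sends more than $s$ messages of any one block. Furthermore,
  \[
    \operatorname{avg}(\bar c-\bar a)\leq T-n,\qquad
    \operatorname{avg}\bar a\leq w-(n-1)/2 .
  \]
\end{observation}

Indeed, in $k$ rounds a processor can reach, or be reached from, at most
$2^k$ processors, itself included. This gives the ranges. For fixed $u$,
the $n$ values $a_u$ are different. So $w\geq n$, at least $n-1$ of the
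first $w$ rounds go to blocks other than a given one, and the values have
mean between $(n+1)/2$ and $w-(n-1)/2$. Likewise, the $n$ values $c_u$
have mean at most $T-(n-1)/2$. The inequality $s\geq 1$ is the bound
$T\geq n-1+q$.

\subsection{Few messages in total}

The first claim of the next lemma is the classical bound for one-way
gossiping~\cite{HararySchwenk}, and gives $A(n,p)\geq V$. The second says
that a block with almost this few messages stays in the system for about
$2\log p$ rounds. Trade-offs between time and number of messages for a
single gossip are studied in~\cite{CGP}. We need a version for mean
times.

\begin{lemma}
  \label{lem:thrifty}
  Every block has at least $2(p-1)$ messages. If a block has $2(p-1)+x$
  messages and $T\leq p$, then
  $\bar c-\bar a\geq 2\log p-\log((x+1)(T+1))-9$.
\end{lemma}

\begin{proof}
  Deliver the messages of the block one at a time in order of rounds,
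  each carrying what its sender knew at the start of the round. Call the
  first message that completes a processor the \emph{pivot}. Let $\tau$
  be its round and $v^*$ its receiver. Each processor other than $v^*$
  sends its first message no later than the pivot, and is completed by a
  message after the pivot. These are $2(p-1)$ different messages. Call
  the other $x$ messages \emph{extra}.

  We use that $\sum_{j\geq 1}\max\{0,1-2^j/y\}\geq\log y-3$ for $y>0$.
  All processors reach $v^*$ by round $\tau$, so at most $2^j$ of them
  have $a_u>\tau-j$, and only $v^*$ can have $a_u>\tau$. Hence
  $\tau-\bar a\geq\log p-3-T/p\geq\log p-4$.

  Consider the moment just after the pivot. After its last extra message
  (if any), a path from $u$ uses only first messages of their senders.
  Its end is therefore determined by a starting point, which is $u$ or
  the receiver of an extra message, and a length of at most $T$. So each
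  input is known to at most $(x+1)(T+1)$ processors, and at most
  $2(x+1)(T+1)$ processors know $p/2$ or more inputs. Let $K$ consist of
  these processors and the receivers of all extra messages. Then
  $|K|\leq 3(x+1)(T+1)$.

  A processor $v\notin K$ receives only one message after the pivot,
  namely the one that completes it. This message carries more than $p/2$
  inputs. Its sender is thus in $K$, or was itself completed after the
  pivot in an earlier round. By induction, $v$ is reached from $K$ by a
  path within rounds $\tau,\ldots,c_v$. All processors have
  $c_v\geq\tau$, and at most $2^j|K|$ of them have $c_v<\tau+j$. Hence
  $\bar c-\tau\geq\log(p/|K|)-3$. Adding the two estimates gives the
  claim.
\end{proof}

\subsection{Few messages per processor}

In recursive doubling, a processor sends the same block in every round.
By Observation~\ref{obs:times}, a fast pipeline does not allow this,
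since the processor must also send its other blocks. We show that this
slows the growth of the number of paths. Bounding that number by a matrix
norm is known from half-duplex gossiping~\cite{EvenMonien,SunderamWinkler}.
There, every single round incurs a loss. Here the loss shows only over
several rounds.

For a fixed block, let $M_t$ be the $p\times p$ matrix whose entry
$(v,u)$ is $1$ if $u$ sends the block to $v$ in round $t$, and $0$
otherwise. It has at most one $1$ in each row and column. Norms are
Euclidean, so $\|(I+M_t)/2\|\leq 1$.

\begin{lemma}
  \label{lem:energy}
  If no processor sends the block in all of $s+1$ consecutive rounds,
  then the product of the matrices $(I+M_t)/2$ over these rounds has norm
  at most $(1-\frac1{s+2})^{1/2}\leq 2^{-0.72/(s+2)}$.
\end{lemma}

\begin{proof}
  Number the rounds $1,\ldots,s+1$. Let $f_0$ be any vector and
  $f_t=(I+M_t)f_{t-1}/2$. Call $u$ idle in round $t$ if it does not send
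  the block. By the parallelogram law,
  \[
    \|f_t\|^2+\|f_t-f_{t-1}\|^2
    =\frac{\|f_{t-1}\|^2+\|M_tf_{t-1}\|^2}{2}
    =\|f_{t-1}\|^2-\frac12\sum_{u\text{ idle in }t}f_{t-1}(u)^2 .
  \]
  Summing over $t$ gives $\|f_0\|^2-\|f_{s+1}\|^2=\sum_uD_u$, where
  \[
    D_u=\sum_t(f_t(u)-f_{t-1}(u))^2
    +\frac12\sum_{t:\,u\text{ idle in }t}f_{t-1}(u)^2 .
  \]
  Each $u$ is idle in some round $t$, and $f_0(u)$ equals $f_{t-1}(u)$
  minus at most $s$ of the differences. By the Cauchy--Schwarz
  inequality, $f_0(u)^2\leq(s+2)D_u$. Now sum over $u$.
\end{proof}

\begin{lemma}
  \label{lem:cube}
  If $\nu=\min\{n,q\}$ is sufficiently large, then
  $T\geq n+q+\frac23\nu^{1/3}-2$.
\end{lemma}

\begin{proof}
  We have $T=n+q+s-2$. Assume that $s\leq\frac23\nu^{1/3}$. From
  $T\geq V$ we get $n(1-2/p)\leq q+s$, and so $n\leq q+s+1$ for large
  $\nu$. Hence $w=n+s-1\leq\nu+2s<p$.

  Fix a block, and let $\alpha=\floor{\bar a}$ and
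  $\gamma=\ceiling{\bar c}$. Let $U=\{u:a_u\geq\alpha\}$ and
  $U'=\{v:c_v\leq\gamma\}$. Since
  $\alpha\leq\bar a\leq\alpha-1+w|U|/p$, we have $|U|\geq p/w>1$. The
  $c_v$ also lie in a range of $w$ integers, so likewise $|U'|\geq p/w$.
  Every path from $U$ to $U'$ lies within rounds $\alpha,\ldots,\gamma$.
  Thus $\alpha\leq\gamma$, and the non-negative matrix
  $(I+M_\gamma)\cdots(I+M_\alpha)$ has all entries in $U'\times U$ at
  least $1$. Its norm is at least $\sqrt{|U||U'|}\geq p/w$.

  Let $w'=\min\{w,q\}$, so that $w-2s\leq w'\leq\gamma$. The rounds from
  $\alpha$ to $w'$ contain at least $(w'-\alpha+1)/(s+1)-1$ disjoint
  intervals of $s+1$ rounds. By Observation~\ref{obs:times},
  Lemma~\ref{lem:energy} applies to each of them. Therefore
  \[
    \log p-\log w\leq\gamma-\alpha+1
    -\frac{0.72}{s+2}\left(\frac{w'-\alpha+1}{s+1}-1\right).
  \]
  Take the mean over all blocks. Observation~\ref{obs:times} gives
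  $\operatorname{avg}(\gamma-\alpha)\leq T-n+2=q+s$ and
  $\operatorname{avg}(w'-\alpha+1)\geq n/2-2s$. With $\log p>q-1$, we
  obtain
  \[
    (s+1)(s+2)(s+2+\log w)\geq 0.72\,(n/2-3s-1).
  \]
  The left side is at most $(8/27+o(1))\nu$ and the right side at least
  $(0.36-o(1))\nu$. This is a contradiction for large $\nu$.
\end{proof}

\section{Constructing the Schedules}
\label{sec:upper}

A schedule with $2n$ rounds must use almost every port in every round. We
first set aside about half of the messages in such a way that they can
use whichever ports are idle. We then construct the rest of the schedule
so that idle ports occur at the right processors and at the right times.

\subsection{Filling the idle ports}

Let $P=\floor{p/2}$, $m=\ceiling{n/2}$ and $m'=\floor{n/2}$. Divide the
processors into halves $X$ and $Y$ of size $P$. If $p$ is odd, one
processor $z$ is left over. Number the blocks $1,\ldots,n$. Half $X$ is
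\emph{responsible} for the odd blocks and $Y$ for the even blocks.

A \emph{core} is an allreduce schedule for $P$ processors and $m$ blocks.
Both halves execute the same core simultaneously. Core block $j$ stands
for block $2j-1$ in $X$ and for block $2j$ in $Y$. If $n$ is odd, core
block $m$ stands for block $n$ in both halves, and the two halves combine
their results by exchanges between corresponding processors. In the core
we write such an exchange as a \emph{loop}, a message from a processor to
itself that occupies both of its ports.

The complete schedule has $T\geq 2n$ rounds. Its remaining messages are
called \emph{transfers}.
\begin{itemize}
\item
  Each processor of a half \emph{hands over} its inputs for the $m'$
  blocks handled only by the other half. The receiver is any processor of
  that half, and reduces the value into its own input. This must happen
  before the core starts on the block.
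\item
  Each processor of a half \emph{fetches} the results for the same $m'$
  blocks from any processor of the other half. This must happen after the
  core has finished the block.
\item
  Processor $z$ sends its input for block $j$ in round $j$, and receives
  the result in round $T-n+j$. Its partner is any processor of the
  responsible half. The same timing conditions apply.
\end{itemize}
If the timing conditions hold, each result contains each input exactly
once.

A \emph{channel} consists of the send ports of one half and the receive
ports of the other. The two channels are disjoint, and each transfer
belongs to one of them. Each channel has $m'P$ hand-overs, $m'P$ fetches
and at most $n$ transfers of $z$.

\begin{observation}
  \label{obs:fill}
  Suppose the core has $c$ messages in some round, loops included. Then
  each channel can carry any set of at most $P-c$ transfers in this
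  round, provided that the hand-overs are by different processors that do
  not send in the core, and the fetches are by different processors that
  do not receive in the core.
\end{observation}

The reason is that the channel has $P-c$ free ports of each kind. A
hand-over prescribes only its send port, a fetch only its receive port,
and a transfer of $z$ neither. The other ports can be assigned
arbitrarily.

This observation already gives optimal schedules. The following theorem
shows the idea, and is not needed later.

\begin{theorem}
  \label{thm:simple}
  If $p\geq 4$ is even and $n=4k(q-1)$ for an integer $k\geq 2$, then
  $A(n,p)\leq 2n$. This is optimal when $n<p/2$.
\end{theorem}

\begin{proof}
  Let $q'=q-1=\ceiling{\log P}$ and $b=kq'$. By~\cite[Theorems~1
  and~2]{Traff24}, there is a broadcast schedule for $P$ processors that
  delivers blocks $0,\ldots,b-1$ in $b+q'$ rounds, and in which the block
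  numbers that a processor sends and receives increase by $q'$ every $q'$
  rounds. Drop the messages with other block numbers. Each processor then
  sends at most $b$ and receives at most $b$ messages. The reversed
  schedule is a reduction. Together they give an allreduce of $b$ blocks
  in $2b+2q'\leq 3b$ rounds, with at most $2b$ sends and $2b$ receives
  per processor.

  Let the core consist of $b$ empty rounds, two such allreduces of $3b$
  rounds each, and $b$ empty rounds. The hand-overs for the first
  allreduce use the initial empty rounds. Those for the second are done
  during the first, where each send port is free at least $b$ times. The
  fetches are placed symmetrically. The total is $8b=2n$ rounds.
\end{proof}

For $p=1000$ and $n=72$, this gives the optimal $144$ rounds, where
reduction followed by broadcast takes $162$.

\subsection{The bridges}

Our general core reduces each block within small groups, combines the
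group results, and broadcasts within the groups. The middle step takes
the longest and must not occupy any processor for many rounds.

A \emph{bridge} for $N$ groups is a schedule for one block on processors
$(r,i)$, where $r\in\mathbb Z_N$ is the group and $i$ is the \emph{role}.
Initially, only the processors of an \emph{entry} role hold values, $G_r$
in group $r$. In the end, all processors of an \emph{exit} role hold
$\bigoplus_rG_r$. One round is reserved for loops, which are used only
for block $n$ when $n$ is odd. The \emph{activity} of a bridge is the
largest number of rounds in which one processor communicates.

The first bridge uses the standard broadcast trees of bounded degree
(see, e.g.,~\cite{BHLP}).

\begin{lemma}
  \label{lem:tree}
  For every $N\leq p$, there is a bridge with one role, $2q+3$ rounds,
  activity $O(\log 2q)$, and $2(N-1)$ messages plus one loop.
\end{lemma}

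\begin{proof}
  Let $h=\ceiling{\log(q+1)}+1$. Broadcast from a root, letting each
  processor send only in the $h$ rounds after it has been informed. The
  number informed after $t$ rounds is $I_t=2^t$ for $t\leq h$, and
  $I_t=2I_{t-1}-I_{t-h-1}$ after that. Let $\rho=2-2^{1-h}$. Since
  $\rho^h\geq 2^{h-1}$, induction gives $I_t\geq\rho I_{t-1}$. Thus
  $I_{q+1}\geq 2^{q+1}(1-(q+1)2^{-h})\geq N$. Prune the tree to $N$
  processors. Reduce along the reversed tree, let the root have a loop,
  and broadcast. The activity is at most $2h+2$.
\end{proof}

The second bridge is about twice as fast. As in the dissemination
algorithms of~\cite{BKS93,Bruck97}, partial results are sums over cyclic
intervals. Each role has a \emph{length} $\lambda$, and its processor in
group $r$ holds $G_r\oplus G_{r-1}\oplus\cdots\oplus G_{r-\lambda+1}$.
Initially, the entry role has length $1$ and all other roles length $0$.

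Two roles $i$ and $i'$ with lengths $\lambda$ and $\lambda'$ can
\emph{meet} in one round. For all $r$, processor $(r,i)$ receives from
$(r-\lambda,i')$, and $(r,i')$ receives from $(r-\lambda',i)$. Empty
values are not sent. This pattern is circulant, hence one-ported, and
afterwards both roles have length $\lambda+\lambda'$. In a \emph{doubling
round}, each processor $(r,i)$ of a role with length $\lambda>0$ receives
from $(r-\lambda,i)$, so that all lengths double.

We let each role work for only $h$ rounds, where $h\geq 2$ is even. For a
bridge with $L$ steps, take roles $2-h,\ldots,L$, with entry role $1$. In
step $t=1,\ldots,L$, role $i$ has \emph{age} $t-i+1$. The rule is that
\emph{the roles of ages $a$ and $h+1-a$ meet}, for $1\leq a\leq h/2$.
Young roles thus gradually take over from old ones, and little is lost
when a role retires. We call this the \emph{counterflow bridge}.

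Let $u_t(a)$ be the length after step $t$ of the role that has age $a$ in
this step, and let $N_t=\max_{1\leq a\leq h}u_t(a)$. The exit role is one
that attains $N_L$. Table~\ref{tab:lengths} shows an example.

\begin{table}
  \caption{Lengths, and thereby skips, in the counterflow bridge with $h=6$.}
  \label{tab:lengths}
  \begin{center}
  \begin{tabular}{crrrrrrrr}
    $t$: & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8\\
    \toprule
    $u_t(1)=u_t(6)$: & 1 & 0 & 1 & 0 & 2 & 1 & 5 & 5\\
    $u_t(2)=u_t(5)$: & 0 & 1 & 0 & 2 & 1 & 5 & 5 & 14\\
    $u_t(3)=u_t(4)$: & 0 & 0 & 1 & 1 & 3 & 4 & 9 & 14\\
    \bottomrule
  \end{tabular}
  \end{center}
\end{table}

\begin{lemma}
  \label{lem:counterflow}
  It holds that $N_1=1$, $N_L\leq N_{L+1}\leq 2N_L$ and
  $\log N_L\geq L-O(L/h^2+\log h)$. With $F\geq 0$ doubling rounds
  inserted at any time, the construction is a bridge for $N=2^FN_L$
  groups. It has $L+h-1$ roles and, apart from the doubling rounds, $L+1$
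  rounds and activity at most $h+1$.
\end{lemma}

\begin{proof}
  We have $u_1(1)=u_1(h)=1$, and the other entries of $u_1$ are $0$.
  Roles that have just met have equal lengths, so $u_t(a)=u_t(h+1-a)$.
  With $u_t(0)=u_t(h+1)=0$, it follows that
  \[
    u_{t+1}(a)=u_t(a-1)+u_t(h-a)=u_t(a-1)+u_t(a+1).
  \]
  This gives $N_t\leq N_{t+1}\leq 2N_t$. Let $\theta=\pi/(h+1)$. The
  vector $(\sin a\theta)_a$ is an eigenvector of this symmetric linear
  map, with eigenvalue $2\cos\theta$. Hence
  \[
    hN_L\geq\sum_{a=1}^hu_L(a)\sin a\theta=(2\cos\theta)^{L-1}\,2\sin\theta ,
  \]
  which gives the estimate for $\log N_L$.

  Meetings act linearly on the lengths, so the doubling rounds multiply
  the final lengths by $2^F$. The exit role ends with length $N$ and holds
  each $G_r$ exactly once. Its processors have their loops after step
  $L$. A loop combines the same interval from both halves, so it may come
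  before or after the doubling rounds.
\end{proof}

The loss of order $1/h^2$ per round is of the same order as the loss that
Lemma~\ref{lem:energy} forces for $s=h$.

\subsection{The core schedule}

In this subsection and in Lemma~\ref{lem:complete}, $n$ is larger than a
suitable absolute constant, $p\geq n^6$, and $H\leq\sqrt n$ is a positive
integer. Let
\[
  \ell=\ceiling{\log(2n^4)},\qquad B=H+8\ell+20,\qquad \mu=\ceiling{m/B}.
\]
Divide the core blocks, in order, into \emph{batches} $1,\ldots,\mu$ of
$B$ blocks, the last one possibly smaller. Divide the $P$ processors into
$Q$ \emph{teams} of size $B+1$ or $B+2$. As $B=O(\sqrt n)$, this is
possible, $Q\geq n^4$, and $\mu>17$.

A team can act as a single processor that treats a batch as a single
block. Its $k$th member is in charge of the $k$th block of the batch, and
a message between two teams is carried out by these members in parallel.

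We say that a bridge \emph{fits} if $Q/(2n^4)<N\leq Q/n^4$, and it has at
most $2n$ roles, activity at most $H$ and at most $n-34B$ rounds. Doubling
rounds are not counted here. Let a fitting bridge from
Lemma~\ref{lem:tree} or Lemma~\ref{lem:counterflow} be given. Divide the
teams into $N$ groups of between $n^4$ and $2n^4$ teams. In each group,
choose a different \emph{relay} team for each pair of a batch and a role.
The other teams are \emph{plain}. A group has at most $2n^2$ relay teams,
so each can be given a plain \emph{partner} of its own in the group.

Time is divided into \emph{windows} $0,\ldots,\mu+\Delta+1$ of $2B$ rounds
each, where $\Delta$ is chosen below. Batch $i$ passes through five
stages.
\begin{enumerate}
\item
  \emph{Reduction ring, window $i$.} In each team, the $k$th block of the
  batch travels cyclically from member $k+1$ to member $k$ and collects
  the inputs. All blocks move in parallel. This takes at most $B+1$ steps,
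  which need not be in consecutive rounds.
\item
  \emph{Up-tree, first half of window $i+1$.} Each relay team other than
  the entry team of batch $i$ sends to its partner. It does so in one of
  the first $H+1$ rounds in which it is not communicating in a bridge.
  The plain teams of each group then reduce along a binomial tree in
  $\ell$ rounds, and the root sends to the entry team. This takes
  $H+\ell+2\leq B$ rounds.
\item
  \emph{Bridge, windows $i+2,\ldots,i+\Delta-2$.} The relay teams of batch
  $i$ execute the bridge.
\item
  \emph{Down-tree, second half of window $i+\Delta-1$.} This is built as
  the reverse of an up-tree, starting from the exit team.
\item
  \emph{Broadcast ring, window $i+\Delta$.} This is the reverse of a
  reduction ring.
\end{enumerate}
Each team performs its ring steps in rounds of the window in which it has
no tree or bridge messages.

Further rounds are inserted at the \emph{cut}, which lies after window
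$(\mu+\Delta)/2$. The bridge steps are suspended during these rounds.
There are two layouts.
\begin{description}
\item[Loose layout,] used if the bridge has $F>0$ doubling rounds. Take
  $\Delta=\mu+2$. The cut lies after window $\mu+1$, hence after all
  up-trees and before all down-trees. All batches perform their $F$
  doubling rounds simultaneously at the cut. The \emph{first part} and the
  \emph{second part} are the rounds before and after these.
\item[Tight layout,] used otherwise. Take $\Delta=\mu-14$, so that the cut
  lies after window $\mu-7$. Remove the broadcast rings of the first seven
  batches and the reduction rings of the last seven batches from their
  windows. At the cut, insert $7(B+1)$ rounds for these broadcast rings,
  then a \emph{gap} of empty rounds, and then $7(B+1)$ rounds for these
  reduction rings. The \emph{first part} and the \emph{second part} are
  the rounds before and after the gap.
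\end{description}
In both layouts, the placement of the stages is symmetric under reversal
of time, of the direction of messages and of the order of the batches.

\begin{lemma}
  \label{lem:core}
  Both layouts give a one-ported core with $2(P-N)$ messages per block
  outside the bridge. Furthermore:
  \begin{enumerate}
  \item[(a)] In every round, every team has a member that does not send
    and a member that does not receive.
  \item[(b)] If the reduction ring of batch $i$ lies in a window, each
    processor sends fewer than $Bi$ messages in the $2Bi$ rounds before
    that window. If the broadcast ring of batch $\mu+1-i$ lies in a
    window, each processor receives fewer than $Bi$ messages in the $2Bi$
    rounds after that window.
  \item[(c)] In the tight layout, the number of messages that a processor
    sends in the first part differs from $m$ by less than $2B$. So does the
    number that it receives in the second part.
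  \end{enumerate}
\end{lemma}

\begin{proof}
  The stages of each batch are in the right order, since the tight layout
  only postpones broadcast rings and advances reduction rings. Each bridge
  has $2B(\Delta-3)\geq n-34B$ rounds available, and different batches use
  different relay teams. A window holds at most one up-tree and one
  down-tree, in different halves. The messages between relay teams and
  partners avoid the bridges by construction. The entry team receives
  before its bridge starts, and the exit team sends after its bridge has
  ended. A window holds at most one ring per team, because the reduction
  rings in windows precede the cut and the broadcast rings in windows
  follow it. Trees and bridges occupy a team for at most
  $H+2(\ell+2)\leq B-1$ rounds of a window, which leaves $B+1$ rounds for
  the ring. The core is therefore one-ported.

  Per block, the rings have $2(P-Q)$ messages and the trees $2(Q-N)$. A
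  team works on at most one batch per round and has more than $B$ members,
  which gives~(a).

  In the reduction ring and up-tree of a batch together, each processor
  sends exactly one message per block. The exception is the member of the
  entry team in charge of the block, which sends none. Bridges, and the at
  most eight down-trees of the first part, add at most
  $H+8(\ell+2)=B-4$ messages per processor. This gives the first half
  of~(b), and the second half is symmetric.

  The first part of the tight layout has the reduction rings of $\mu-7$
  full batches, and the up-trees of all but the last of them. A team is
  entry team at most once, so a processor sends between $B(\mu-7)-2$ and
  $B(\mu-7)$ messages in these. It sends $B-1$ or $B$ messages in each of
  the seven broadcast rings. Its total lies in $[B\mu-9,\ B\mu+B-4]$.
  Receives in the second part are counted in the same way, except that the
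  rings there contain $(m-7B)+(m-B(\mu-7))=2m-B\mu$ blocks instead of
  $B\mu$. Since $m\leq B\mu<m+B$, (c) follows.
\end{proof}

\subsection{The complete schedule}

It remains to add the transfers to the core.

\begin{lemma}
  \label{lem:complete}
  A fitting bridge with $F>0$ doubling rounds gives
  $A(n,p)\leq 2n+12B+F$. One without doubling rounds gives
  $A(n,p)\leq 2n+1$. If the bridge of Lemma~\ref{lem:tree} fits, then
  $A(n,p)\leq 2n$.
\end{lemma}

\begin{proof}
  Note that $n\leq 2B\mu\leq n+2B-1$. The loose layout has
  $T=2B(2\mu+4)+F\leq 2n+12B+F$ rounds, and each part has at least $n$. In
  the tight layout, each part has
  \[
    t_0=2B(\mu-6)+7(B+1)=2B\mu-5B+7\leq n-2B
  \]
  rounds. There we take $T=2n$ for the bridge of Lemma~\ref{lem:tree} and
  $T=2n+1$ otherwise. With $d=n-t_0\geq 2B$, the gap has
  $W=T-2t_0\geq 2d$ rounds.

  \emph{The two parts.} In each round of the first part, every processor
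  that does not send in the core performs its next hand-over, if any is
  left, in increasing order of blocks. When $z$ uses a channel, one
  processor with a free send port in that channel skips its turn. By
  Lemma~\ref{lem:core}(a) and $Q\geq n$, we can take it from a new team
  each time, so nobody skips twice. Observation~\ref{obs:fill} shows that
  these rounds are feasible. In the second part, the fetches are placed by
  the same rule, backwards from round $T$ and in decreasing order of
  blocks.

  Let the reduction ring of batch $i$ lie in a window. By
  Lemma~\ref{lem:core}(b), each processor has had at least $Bi$ turns
  before that window, and $z$ has sent all blocks with numbers up to
  $2Bi$. So all inputs for batch $i$ arrive in time. Symmetrically, if the
  broadcast ring of a batch lies in a window, all results of the batch are
  transferred after that window. In the loose layout all rings lie in
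  windows, and the schedule is complete.

  \emph{The gap.} In the tight layout, the remaining hand-overs belong to
  the last seven batches, which start after the gap. The remaining fetches
  belong to the first seven batches, which finish before the gap. All of
  them may thus be placed anywhere in the gap. The transfers of $z$ for
  these batches are also in time, since $n\leq T-t_0$.

  Suppose that a processor sends in the core or skips in $\sigma$ rounds
  of the first part. By Lemma~\ref{lem:core}(c), $|\sigma-m|\leq 2B$. Its
  number of hand-overs minus its number of turns is
  \[
    m'-(t_0-\sigma)=d+(\sigma-m)\in[0,2d].
  \]
  Hence no processor runs out of hand-overs in the first part, and none has
  more than $W$ left. The same holds for the fetches. Consequently, in every
  round outside the gap, the core messages and the transfers of either
  channel together number exactly $P$.

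  We count the same quantity over the whole schedule. With the bridge of
  Lemma~\ref{lem:tree}, it is at most
  \[
    2m(P-1)+(m-m')+2m'P+n=2nP ,
  \]
  where $m-m'$ counts the loop and $m+m'=n$. Any other fitting bridge has
  at most $2nHN$ messages per block, loops included. Over all blocks this
  is at most $n^4N\leq P$, so the count is at most $(2n+1)P$. In both cases
  it is at most $TP$, and each channel has at most $WP$ transfers left for
  the gap.

  These are placed by McNaughton's wrap-around rule~\cite{McNaughton}. For
  each channel, list the $W$ rounds so that those in which $z$ uses the
  channel come last. Deal the remaining hand-overs and fetches cyclically
  to this list, one processor after the other. No round gets more than $P$
  transfers, counting that of $z$. No processor gets two in the same round,
  as it has at most $W$. Observation~\ref{obs:fill} completes the schedule.
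\end{proof}

We can now prove the two main theorems. The case $n\geq p/2$, in which
$V<2n$, has a direct construction that is given as Lemma~\ref{lem:ring} in
the appendix.

\begin{theorem}
  \label{thm:exact}
  There is an absolute constant $C$ such that, for all $p\geq 2$ and
  $n\geq 1$,
  \[
    A(n,p)=V\ \text{ if }\ n\geq 2q+C\log 2q,\qquad
    A(n,p)>V\ \text{ if }\ n\leq 2q-C\log 2q .
  \]
\end{theorem}

\begin{proof}
  For the first claim, Lemma~\ref{lem:ring} covers $n\geq p/2$. By taking
  $C$ large, we may therefore assume that $p$ is large, and it suffices to
  show $A(n,p)\leq 2n$. For $2q\leq n\leq 6q$, let $H=O(\log q)$ be the
  activity bound of Lemma~\ref{lem:tree}. Then $p\geq n^6$ and
  $H\leq\sqrt n$, and $B\leq c\log q$ for an absolute constant $c$. Let
  $n_1=2q+3+\ceiling{34c\log q}\leq 3q$. For $n_1\leq n<2n_1$, the bridge of
  Lemma~\ref{lem:tree} with $N=\floor{Q/n^4}$ fits, and
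  Lemma~\ref{lem:complete} gives $A(n,p)\leq 2n$. Every $n\geq n_1$ is a sum
  of numbers in this range, and the corresponding schedules can be run one
  after the other.

  For the second claim, a large $C$ ensures $n<p/2$. Suppose there is a
  schedule with $T=V=2n$ rounds. It has at most $2np$ messages, so every
  block has $x\leq 2n$ in Lemma~\ref{lem:thrifty}. With
  Observation~\ref{obs:times}, this gives
  \[
    n=T-n\geq 2\log p-2\log(2n+1)-9\geq 2q-2\log(4q+1)-11 ,
  \]
  which contradicts $n\leq 2q-C\log 2q$ for large $C$.
\end{proof}

\begin{theorem}
  \label{thm:main}
  There is an absolute constant $C$ such that, for all $p\geq 2$ and
  $n\geq 1$, and with $\nu=\min\{n,q\}$,
  \[
    \max\{V,\ n+q+\tfrac23\nu^{1/3}-C\}\ \leq\ A(n,p)\ \leq\
    \max\{V+1,\ n+q+C\nu^{1/3}\}.
  \]
\end{theorem}

\begin{proof}
  The lower bound follows from Lemma~\ref{lem:thrifty} and
  Lemma~\ref{lem:cube}, together with $A(n,p)\geq n-1+q$ for bounded $\nu$.

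  For the upper bound, first let $n\geq n_0$ for a large constant $n_0$. By
  Theorem~\ref{thm:exact}, we may assume $n=O(q)$. Then $n=O(\nu)$,
  $p\geq n^6$ and $V=2n$. Let $h$ be the smallest even integer with
  $h\geq n^{1/3}$, and let $H=h+1$, so that $B=O(n^{1/3})$. Let
  $L_0=n-34B-1$. Choose the largest $L\leq L_0$ with $N_L\leq Q/n^4$, and
  then the largest $F$ with $2^FN_L\leq Q/n^4$. By
  Lemma~\ref{lem:counterflow}, the resulting counterflow bridge fits.

  If $F=0$, Lemma~\ref{lem:complete} gives $A(n,p)\leq V+1$. If $F>0$, then
  $N_{L+1}\leq 2N_L\leq Q/n^4$, and so $L=L_0$. Hence
  $F\leq q-\log N_{L_0}\leq q-n+O(n^{1/3})$, and Lemma~\ref{lem:complete}
  gives
  \[
    A(n,p)\leq 2n+12B+F\leq n+q+O(n^{1/3}).
  \]
  Finally, for $n<n_0$ we have $A(n,p)\leq A(n_0,p)\leq q+O(1)$.
\end{proof}

In particular, $A(n,p)=n+q+\Theta(n^{1/3})$ when $n\leq q$ and $n$ is above
a constant. For $n\geq q+Cq^{1/3}$, we have $A(n,p)\in\{V,V+1\}$. This
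follows from Theorem~\ref{thm:main} when $n<p/2$, and from
Lemma~\ref{lem:ring} otherwise.

\section{Summary}

For a commutative operator, one block per message and fully connected,
one-ported processors, allreduce of $n$ blocks takes $\max\{V,n+q\}$ rounds
up to an additive $O(\min\{n,q\}^{1/3})$. The cube root is necessary for
large $n\leq q$. A processor that works on one block for $h$ rounds delays
its other blocks by $h$ rounds, whereas replacing processors every $h$ rounds
costs on the order of $n/h^2$ rounds. From $q+O(q^{1/3})$ blocks on, the
latency costs at most one round, and from $2q+O(\log 2q)$ blocks on it costs
nothing.

We have not determined the constant in front of $n^{1/3}$. We also do not
know whether the same upper bounds hold for non-commutative operators, or
whether coding across blocks can beat the lower bounds. The schedules have
not been implemented. The construction of Theorem~\ref{thm:simple} is the
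natural first candidate for experiments.

\appendix
\section{Schedules for $n\geq p/2$}

\begin{lemma}
  \label{lem:ring}
  If $n\geq p/2$ and $n\geq 4$, then $A(n,p)=V$.
\end{lemma}

\begin{proof}
  Only the upper bound is needed. For $n\geq p$, we use the ring
  algorithm~\cite{PatarasukYuan} with evenly spread blocks. Arrange $n$ cells
  in a cycle, and give cells $\floor{rn/p},\ldots,\floor{(r+1)n/p}-1$ to
  processor $r$, for $0\leq r<p$. One block starts in each cell, and all
  blocks advance by one cell per round. A move to a cell of another processor
  is a message, so the schedule is one-ported. A block collects the inputs with
  its first $p-1$ messages and distributes the result with the next $p-1$. If
  it starts at processor $r$, this takes at most
  $\floor{(r+2p-2)n/p}-\floor{rn/p}\leq V$ rounds.

  Now let $p/2\leq n<p$, so that $V=2n-1$. Number the blocks modulo $n$. We
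  assign a pair of blocks to each processor. \emph{Class} $j$ consists of the
  processors with the pair $\{j-1,j\}$. Each class has one member
  (\emph{single}) or two (\emph{double}), and the single classes are
  consecutive. If $p\neq 2n-1$, all processors are put in classes, and the
  number $2n-p$ of single classes is not $1$. If $p=2n-1$, exactly the classes
  $0$ and $1$ are single, and the remaining processor $z$ gets the pair
  $\{-1,1\}$.

  \emph{Distribution.} Suppose that each processor has the results for its
  pair. We deliver each missing result exactly once, in $n-2$ steps
  $t=2,\ldots,n-1$. List the members of the classes cyclically in class order.
  Before step $t$, a member of class $j$ has the $t$ blocks $j-t+1,\ldots,j$.
  It receives block $j-t$ from the processor two places earlier in the list.
  That processor is in class $j-1$ or $j-2$, and so has the block.

  If $z$ exists, it also has $t$ blocks before step $t$. Each of them is
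  carried by some message of the step. We claim that one of these messages,
  say from $u$ to $v$, has a sender whose set of blocks differs from that of
  $z$. For $t=2$, this holds because $-1$ and $1$ are not consecutive when
  $n\geq 4$. For $t\geq 3$, there are at least three senders, and at most one
  class has the same set as $z$. Now $z$ sends the block to $v$ in place of
  $u$, and $u$ sends a block that $z$ lacks to $z$.

  \emph{Reduction.} The reversed distribution takes $n-2$ rounds. It reduces
  each block to partial results at the processors whose pair contains the
  block. It remains to combine these in three rounds.

  \emph{The three middle rounds.} Block $j$ is shared by classes $j$ and
  $j+1$. In the first round, the members of each double class exchange
  messages, so that each holds the partial result of the class for one of its
  two blocks. In the second round, for each block shared by at least one
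  double class, the two processors with its partial results exchange them. In
  the third round, the members of each double class exchange their results. A
  single class has at most one double neighbor, so there is no conflict in the
  second round. The blocks shared by two single classes form a path, and their
  exchanges are placed alternately in the first and the third round.

  If $z$ exists, let $v_0$ and $v_1$ be the members of classes $0$ and $1$. We
  replace their exchange of block $0$ as follows. In the first round, $v_0$
  sends block $0$ to $v_1$, $v_1$ sends block $1$ to $z$, and $z$ sends block
  $-1$ to $v_0$. In the second round, $v_0$ does the exchange for block $-1$
  and $z$ the exchange for block $1$. In the third round, the three messages of
  the first round are reversed and carry the results. The total is
  $2(n-2)+3=2n-1$ rounds.
\end{proof}

\end{document}
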